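# The Price of Sparse Observations: Tight $T^{3/5}$ Regret for Non-stationary Bandits with an Exact Black-Box Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time-series predictors expect a complete history, but a bandit agent sees an arm only when it pulls it. We determine the cost of this mismatch in a black-box model. Each of $K$ arms follows a mean trajectory drawn from an unknown distribution of complexity (for example, entropy) at most $H$, and rewards carry Gaussian noise. The agent accesses each distribution only through an exact predictor, which returns a posterior sample given any complete history and one noise level.

Suppose that $T\ge K^2H$, that $H\ge1000\log T$, and that the query budget lies between $2KT^2$ and $e^{H/128}$. We prove that the minimax dynamic regret is $\Theta(K^{4/5}H^{2/5}T^{3/5})$, with universal constants. A predictor that accepts missing values gives $\Theta(K\sqrt{HT})$. A predictor whose noise variance may vary along the history by a factor $\kappa$ gives $\Theta(K\sqrt{HT}+\kappa^{-1/5}K^{4/5}H^{2/5}T^{3/5})$. The upper bound uses a two-pass imputation scheme and improves on the $T^{2/3}$ rate of uniform exploration. The lower bound holds for every algorithm within the query budget.

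## 1 INTRODUCTION

In a non-stationary multi-armed bandit (MAB), an agent repeatedly chooses among options whose mean rewards change over time. The changes often follow trends, seasons or other patterns. An agent that recognizes a pattern can move to the next best arm before its recent averages would tell it to.

Most algorithms forget old data or restart after detecting a change. A newer approach gives each arm a general-purpose forecaster. The UEP framework [UEP] combines a window average with a diffusion model, and Gilardini & Zhang (2026) use pretrained time-series models. Both works meet the same obstacle: the history of an arm is full of gaps, which the agent itself creates. UEP's analysis assumes that the predictor's squared error is inversely proportional to the number of observations, wherever they fall. Gilardini & Zhang find experimentally that two simple imputation rules do worse than native support for missing values, and they ask whether more elaborate rules could do better.

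This leaves a basic question open. *How much regret can be guaranteed with a perfect predictor that reads only complete histories?* We answer it up to constant factors. The model has Gaussian reward noise, pattern complexity at most $H$ per arm, a horizon $T\ge K^2H$, and a black-box predictor that is exact on every input. The main contributions are:

1) **An algorithm**: Two-pass imputation, tuned with $H$ and $T$, has regret $O(K^{4/5}H^{2/5}T^{3/5})$ and makes $2KT^2$ queries.

2) **A matching lower bound**: If $H\ge1000\log T$, no algorithm with at most $e^{H/128}$ queries has a better worst-case rate. This covers every imputation rule, however much computation it uses.

3) **The full trade-off**: Under the same conditions, we find the optimal rate when the predictor accepts unequal noise levels with variance ratio $\kappa$. The rate improves as $\kappa^{-1/5}$ until it reaches $K\sqrt{HT}$.

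## 2 RELATED WORK

**Non-stationary MAB:** Minimax rates are known under variation budgets (Besbes et al., 2014) and Hölder drift (Jia et al., 2023; Suk, 2024). Chen et al. (2023) treat autoregressive rewards, and Liu et al. (2023) treat general Bayesian models. Taking time as the context, the reduction of Foster & Rakhlin (2020) gives regret $O(K\sqrt{HT})$ when each arm has $e^H$ candidate trajectories. That reduction needs a regression oracle that works on whichever rounds were observed, which is the ability we remove. The standard substitute is uniform exploration with importance weighting, which leads to $T^{2/3}$ regret (Langford & Zhang, 2007).

**Time Series Prediction Methods:** Some diffusion forecasters are trained with masks (Tashiro et al., 2021) or with a separate noise level for each time step (Chen et al., 2024). Diffusion priors have also been used for Thompson sampling (Hsieh et al., 2023). Bruna & Han (2024) study posterior sampling from a denoising oracle. Gupta et al. (2024) show that posterior sampling with a diffusion model can be cryptographically hard, and Xun & Price (2026) prove query lower bounds for diffusion sampling. These results do not determine regret, because a bandit algorithm need not sample from the posterior.

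**Techniques we borrow:** Our arm-selection rule is inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). The first imputation pass is a rescaled doubly robust estimate (Dudík et al., 2011). Lemma 1 uses the second-order analysis of exponential weights (Cesa-Bianchi et al., 2007), centered at a hint as in Steinhardt & Liang (2014). Lemma 3 combines exponential tilting with the $\varepsilon$-net argument (Haussler & Welzl, 1987), in the spirit of work on random polytopes (Dyer et al., 1992). Hiding an object in a random list is standard in query complexity. The new steps are the second imputation pass and the decoy construction that proves it optimal.

## 3 PROBLEM FORMULATION

**Non-stationary multi-armed bandit problem:** There are $K\ge2$ arms and $T\ge2$ rounds. Arm $i$ has a mean trajectory $\mu_i\in[-1,1]^T$, drawn from a *pattern distribution* $\pi_i$ independently of the other arms. In round $t$ the agent pulls $I_t$ and observes $r_t=\mu_{I_t,t}+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variables.

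**Definition 1** (Pattern complexity). *For a distribution $\pi$ and a trajectory $x$, let*
$$L_\pi(x)=-\log\mathbb E_{f\sim\pi}\,e^{-\|f-x\|_2^2}.$$
*The complexity of $\pi$ is $\mathbb E_{x\sim\pi}L_\pi(x)$.*

If the support splits into $N$ cells of Euclidean diameter at most $D$, the complexity is at most the entropy of the cell plus $D^2$, and hence at most $\log N+D^2$. In particular it never exceeds the Shannon entropy. For example, every distribution over sums of $r$ bounded sinusoids with arbitrary frequencies has complexity $O(r\log(rT))$.

**Access to the patterns:** The agent learns about $\pi_i$ only by pulling arms and querying a predictor. Fix $\kappa\in[1,\infty]$ and a family $\mathcal J$ of subsets of $[T]$, called masks. We assume that $\mathcal J$ contains every prefix $[t]$, including the empty one.

**Definition 2** (Exact predictor). *A query to arm $i$ consists of a mask $J\in\mathcal J$, values $y\in\mathbb R^J$, and precisions $w\in(0,\infty)^J$ with $\max w\le\kappa\min w$. When $\kappa=\infty$, all $w\ge0$ are allowed. The answer is a fresh sample of a whole trajectory from the law proportional to*
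$$e^{S(f)}\pi_i(df),\qquad S(f)=-\tfrac12\sum_{t\in J}w_t(y_t-f_t)^2.\tag{1}$$

This is the posterior given observations $y_t$ with noise variances $1/w_t$. When $\kappa=1$ and $\mathcal J$ consists of the prefixes, we call it a *complete-history predictor*. For $J=[T]$ it is the denoising posterior of an ideal diffusion model. When $\kappa=\infty$, setting $w_t=0$ marks a value as missing.

**Optimization objective:** The dynamic regret is
$$R(T)=\sum_{t=1}^T\big(\max_i\mu_{i,t}-\mu_{I_t,t}\big).$$
Let $\mathcal R_Q=\inf_{\mathcal A}\sup_{\pi_1,\dots,\pi_K}\mathbb E R(T)$. The supremum is over pattern distributions of complexity at most $H$. The infimum is over algorithms that know $K,T,H,\kappa,\mathcal J$ and make at most $Q$ queries. Throughout, $H\ge1$, $T\ge K^2H$, and
$$\eta=\frac{K^2H}{T},\qquad\alpha=\max\{\eta^{1/2},\ \eta^{2/5}\kappa^{-1/5}\}\le1.\tag{2}$$

**Our motivation:** An agent aiming at regret $\alpha$ per round can sample a clearly bad arm at rate about $\alpha/K$, and a promising arm at rate about $1/K$. A complete-history predictor trusts all rounds equally. Thinning the data to the lower rate therefore inflates the squared error by a factor $F=1/\alpha$. The resulting regret has the form $\alpha T+K^2HF/\alpha$, which is of order $T^{2/3}$ at best. Native support for missing values has $F=1$ and gives $T^{1/2}$. We obtain $F=1/\sqrt\alpha$, which gives $T^{3/5}$.

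## 4 THEORY

This section states the results and outlines their proofs. Appendix A contains the complete proofs.

### 4.1 PREDICTING FROM AN IMPUTED HISTORY

The first lemma concerns a history made of an arbitrary *anchor* sequence plus scaled residuals.

**Lemma 1** (Anchored imputation). *Fix the mean trajectories, an arm $i$ with $x=\mu_i$, and $\beta\in(0,1/8]$. In round $t$, let $m_t$ be the average of coordinate $t$ over $T$ answers to the query $([t-1],(y_s)_{s<t},(w_s)_{s<t})$. Before pulling, the agent chooses the probability $p_t$ of pulling $i$, an anchor $c_t\in[-1,1]$, a weight $q_t\in(0,p_t]$, and an admissible precision $w_t\in[24\beta^2q_t,1/2]$. It then records*
$$y_t=c_t+\frac{\beta q_t}{w_tp_t}\mathbf 1\{I_t=i\}(r_t-m_t).$$
*Then*
$$\frac\beta2\,\mathbb E\sum_tq_t(m_t-x_t)^2\le L_{\pi_i}(x)+\beta+\mathbb E\sum_tw_t(c_t-x_t)^2.\tag{3}$$

*Proof outline.* (See Appendix A.1.) On this history the predictor performs exponential weighting, with a linear gain and a quadratic penalty centered at the anchor. The penalty pays for the variance of the gain. ∎

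The precision must be of order $\beta^2q_t$, but the error is controlled with weight $\beta q_t$. This difference is the source of the square-root saving.

**Lemma 2** (Arm selection). *Given $m\in[-1,1]^K$, choose $\hat\imath\in\arg\max_im_i$ and set*
$$\Delta_i=m_{\hat\imath}-m_i,\qquad q_i=\frac{\alpha}{K(\alpha+\Delta_i)}.$$
*Let $p_i=q_i$ for $i\ne\hat\imath$, and give $\hat\imath$ the remaining probability. Then $q_i\le p_i$ and $q_i\in[\alpha/(3K),1/K]$. Moreover, for every $x\in\mathbb R^K$,*
$$\max_ix_i-\sum_ip_ix_i\le3\alpha+\frac K{2\alpha}\sum_iq_i(m_i-x_i)^2.$$

*Proof outline.* (See Appendix A.2.) This is the usual inverse gap weighting calculation, with weight $1/K$ on the leading arm's error. ∎

### 4.2 REGRET BOUND

**Theorem 1.** *In the model of Section 3, for every $\kappa\in[1,\infty]$, Algorithm 1 makes $2KT^2$ prefix queries and satisfies*
$$\mathbb E R(T)\le340\,\alpha T.$$
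*The same bound holds for any fixed trajectories with $\frac1K\sum_iL_{\pi_i}(\mu_i)\le H$, whether or not they were drawn from the $\pi_i$.*

*Proof outline.* (See Appendix A.3.) Apply Lemma 1 to a coarse forecast that is its own anchor. Apply it again to a refined forecast anchored at the coarse one. Then use Lemma 2. ∎

### 4.3 LOWER BOUND

The hard instance needs a small set of trajectories that scores well against many queries.

**Lemma 3** (Small decoy sets). *Let $\Omega=\prod_{t=1}^T\Omega_t$ with $|\Omega_t|=3$, let $\nu^0$ be a product law on $\Omega$, and let $B\ge6(2+\log3T)$. There is a set $\mathcal D_0\subseteq\Omega$ of size at most $e^{5B}$ such that*
$$\max_{d\in\mathcal D_0}S(d)\ge\mathbb E_\nu S$$
*for every additive function $S(x)=\sum_tS_t(x_t)$ and every law $\nu$ with $\mathrm{KL}(\nu\|\nu^0)\le B$.*

*Proof outline.* (See Appendix A.4.) Each set $\{S\ge\mathbb E_\nu S\}$ has probability at least $e^{-4B}/2$ under a slightly smoothed $\nu^0$. A random sample meets all these sets. ∎

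**Theorem 2.** *In the model of Section 3, suppose that $H\ge1000\log T$ and $|\mathcal J|\le e^{H/128}$. For every $\kappa\in[1,\infty]$ and every algorithm making at most $e^{H/128}$ queries, there are pattern distributions, each supported on at most $e^H$ trajectories, for which*
$$\mathbb E R(T)\ge\alpha T/5000.$$

*Proof outline.* (See Appendices A.5 and A.6.) Each unknown trajectory is hidden in a random list. It has a signature on rounds where exploration is costly, and a weak signal on the rounds where the decision is hard. The distribution also contains decoys, which move some of their energy from the signature to the decision rounds. A predictor with bounded $\kappa$ cannot penalize energy on the decision rounds alone. So, unless the agent pays to read the signature, some decoy almost always explains its query at least as well as the truth. ∎

**Corollary 1** (Minimax rate). *Under the assumptions of Theorem 2, for $2KT^2\le Q\le e^{H/128}$,*
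$$\mathcal R_Q=\Theta\big(K\sqrt{HT}+\kappa^{-1/5}K^{4/5}H^{2/5}T^{3/5}\big).$$

This follows from the two theorems. The range of $Q$ is nonempty because $e^{H/128}\ge T^7$. For the same reason, $\mathcal J$ may contain all intervals and all arithmetic progressions, so sliding windows and regular subsampling do not change the rate. The lower bound also covers agents that use their queries to estimate posterior means and covariances, or to train another model on sampled trajectories.

An exponential limit on $Q$ is necessary in Theorem 2. Suppose each support has at most $e^H$ points, and draw $n=\lceil KTe^H\rceil$ prior samples per arm. They miss a given arm's true trajectory with probability
$$\sum_f\pi_i(f)(1-\pi_i(f))^n\le\frac1{KT}.$$
The agent can then compute its own $\kappa=\infty$ predictor for the uniform law on the distinct samples. Theorem 1 gives regret at most $340K\sqrt{HT}+2$.

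## 5 OUR METHOD

### 5.1 GENERAL ALGORITHM

The algorithm keeps two imputed histories per arm, $y^c_i$ and $y^m_i$. Both are sent to the same predictor with the same precisions.

**Algorithm 1** Two-pass imputation

Set $\alpha$ by (2) and $\lambda=\min\{1,\kappa\alpha/3\}$. For $t=1,\dots,T$:

1. For each arm, let $c_{i,t}$ be the average of coordinate $t$ over $T$ answers to $([t-1],y^c_i,w_i)$.
2. For each arm, let $m_{i,t}$ be the corresponding average for $([t-1],y^m_i,w_i)$.
3. Compute $q_{i,t}$ and $p_{i,t}$ from $(m_{i,t})_{i\le K}$ as in Lemma 2. Pull $I_t\sim p_t$ and observe $r_t$.
4. For each arm, set $q'_{i,t}=\min\{q_{i,t},\lambda/K\}$ and $w_{i,t}=q'_{i,t}/384$, and append
$$y^c_{i,t}=c_{i,t}+4\,\frac{\mathbf 1\{I_t=i\}}{p_{i,t}}(r_t-c_{i,t}),$$
$$y^m_{i,t}=c_{i,t}+4\sqrt\lambda\,\frac{q_{i,t}}{q'_{i,t}}\,\frac{\mathbf 1\{I_t=i\}}{p_{i,t}}(r_t-m_{i,t}).$$

### 5.2 KEY MODULES

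**Coarse estimator.** The first pass fills each gap with its own forecast. It reduces the weight of well-observed rounds until all weights are within a factor $\kappa$. This makes the queries admissible but wastes information.

**Refined predictor.** The second pass recovers part of that information. It fills gaps with the coarse forecast $c$, but measures residuals from its own forecast $m$.

**Arm selection.** Only $m$ determines the sampling probabilities. No confidence bounds or separate exploration phase are needed.

## 6 CONCLUSION

For exact black-box predictors, in the range of Corollary 1, requiring complete histories changes the optimal dependence on the horizon from $T^{1/2}$ to $T^{3/5}$. Two imputation passes attain this rate, and no method within the query budget improves it in the worst case.

The upper bound needs a predictor that is correct on imputed inputs, which ordinary training does not guarantee. The lower bound does not apply to an agent that inspects the model's internals or knows the pattern family in advance. We leave both settings open.

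## A DERIVATION

We use the variational inequality $\mathbb E_PG\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^G$ several times.

### A.1 ANCHORED IMPUTATION

*Proof of Lemma 1.* Write $\pi=\pi_i$ and $g_t=w_t(y_t-c_t)$. Define
$$Z_t=\mathbb E_{f\sim\pi}\exp\sum_{s<t}\Big[g_s(f_s-c_s)-\frac{w_s}2(f_s-c_s)^2\Big].$$
Completing the square shows that the predictor's law in round $t$ is $\pi$ reweighted by this exponential. Let $\bar m_t$ be the mean of $f_t$ under that law. Then $\mathbb E(m_t-\bar m_t)^2\le1/T$.

Let $\mathbb E_t$ condition on everything before the pull in round $t$. Put $e_t=x_t-m_t$ and $\bar g_t=\mathbb E_tg_t=\beta q_te_t$. For $|\phi|\le2$, set $u=\beta q_t\phi/p_t$, so that $|u|\le1/4$. Since $|e_t|\le2$, and $e^v\le1+v+v^2$ for $|v|\le1$,
$$\mathbb E_te^{g_t\phi}=1-p_t+p_te^{ue_t+u^2/2}\le1+\bar g_t\phi+6\beta^2q_t\phi^2.$$
Because $|\bar g_t\phi|\le1/2$ and $w_t\ge24\beta^2q_t$, the right side is at most $(1+\bar g_t\phi)e^{w_t\phi^2/2}$.

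Take $\phi=f_t-c_t$ and average over the predictor's law. Jensen's inequality gives
$$\mathbb E_t\log(Z_{t+1}/Z_t)\le\bar g_t(\bar m_t-c_t).\tag{4}$$

Now let $\rho(df)\propto e^{-\|f-x\|^2}\pi(df)$, so that
$$\mathrm{KL}(\rho\|\pi)+\mathbb E_\rho\|f-x\|^2=L_\pi(x).$$
Draw $f\sim\rho$ independently of the interaction. Bound $\log Z_{T+1}$ from below by the variational inequality and compare with the sum of (4). This gives
$$\mathbb E\sum_t\bar g_t(f_t-\bar m_t)\le\mathrm{KL}(\rho\|\pi)+\tfrac12\mathbb E\sum_tw_t(f_t-c_t)^2.$$
Since $f_t-\bar m_t=e_t+(f_t-x_t)+(m_t-\bar m_t)$,
$$\bar g_t(f_t-\bar m_t)\ge\beta q_t\big[\tfrac12e_t^2-(f_t-x_t)^2-(m_t-\bar m_t)^2\big].$$
Also $\frac12(f_t-c_t)^2\le(f_t-x_t)^2+(c_t-x_t)^2$. Combining these inequalities with $\beta q_t+w_t\le1$ proves (3). ∎

### A.2 ARM SELECTION

*Proof of Lemma 2.* The range of $q_i$ follows from $0\le\Delta_i\le2$ and $\alpha\le1$. It implies $p_{\hat\imath}\ge1/K=q_{\hat\imath}$.

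Put $e=m-x$ and $V=\sum_iq_ie_i^2$, and let $j$ maximize $x_i$. The regret equals
$$\sum_ip_i\Delta_i+\sum_ip_ie_i+(-e_j-\Delta_j).$$
The first term is at most $\alpha$. Since $p_i/q_i\le K$, the second is at most $\sqrt{KV}\le\alpha+KV/(4\alpha)$. For the third,
$$-e_j\le\frac{\alpha}{Kq_j}+\frac{Kq_je_j^2}{4\alpha}\le\alpha+\Delta_j+\frac{KV}{4\alpha}.$$
Adding the three bounds proves the lemma. ∎

### A.3 EXPECTED CUMULATIVE REGRET

*Proof of Theorem 1.* We have $q'_{i,t}\in[\alpha/(3K),\kappa\alpha/(3K)]$, so every query is admissible. We also have $\lambda q_{i,t}\le q'_{i,t}\le q_{i,t}\le p_{i,t}$. Fix the trajectories and write
$$L_i=L_{\pi_i}(\mu_i),\qquad W_i=\mathbb E\sum_tw_{i,t}(c_{i,t}-\mu_{i,t})^2.$$

The first pass is Lemma 1 with weight $q'$, with $\beta=1/96$, and with the forecast as its own anchor. Here $24\beta^2q'=w$ and $\beta q'/2=2w$. Thus $2W_i\le L_i+1/96+W_i$, which gives $W_i\le L_i+1/96$.

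The second pass is Lemma 1 with weight $q$, with $\beta=\sqrt\lambda/96$, and with anchor $c$. Here $24\beta^2q=\lambda q/384\le w$. Therefore
$$\mathbb E\sum_tq_{i,t}(m_{i,t}-\mu_{i,t})^2\le\frac{384L_i+4}{\sqrt\lambda}.$$
Lemma 2 now gives
$$\mathbb E R(T)\le3\alpha T+\frac K{\alpha\sqrt\lambda}\sum_i(192L_i+2).$$

Under either hypothesis of the theorem, averaging over the trajectories if they are random, the last term is at most $194\eta T/(\alpha\sqrt\lambda)$. By (2), $\eta\le\alpha^2$ and $\eta\le\alpha^{5/2}\kappa^{1/2}$. Hence $\eta/(\alpha\sqrt\lambda)\le\sqrt3\,\alpha$. Finally, $3+194\sqrt3<340$. ∎

### A.4 SMALL DECOY SETS

*Proof of Lemma 3.* Let $\omega$ be the product law with marginals $(1-1/T)\nu^0_t+(1/T)\mathrm{Unif}(\Omega_t)$. Every marginal probability is at least $1/(3T)$, and $\omega\ge\nu^0/4$. Fix $S$ and $\nu$ as in the lemma, so that $\mathrm{KL}(\nu\|\omega)\le2B$. We claim that
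$$\omega(S\ge\mathbb E_\nu S)\ge e^{-4B}/2.\tag{5}$$

This is immediate if $\omega(\arg\max S)\ge e^{-3B}$. Otherwise, consider the product laws $\omega_\theta\propto e^{\theta S}\omega$. Their divergence from $\omega$ is continuous in $\theta$, vanishes at $0$, and tends to $-\log\omega(\arg\max S)>3B$. Choose $\theta>0$ at which it equals $3B$.

Put $\ell=\log(\omega_\theta/\omega)$, an increasing affine function of $S$. Since $\mathbb E_\nu\ell\le\mathrm{KL}(\nu\|\omega)\le2B$, the inequality $\ell\ge2B$ implies $S\ge\mathbb E_\nu S$.

For $u>0$,
$$u\log^2u\le(2+\log_+u)(u\log u-u+1).$$
With $u=e^s$, this reduces to $e^{-s}\ge1-s+s^2/2$ for $s\le0$, and to $(2+s)e^{-s}\ge2-s$ for $s\ge0$. Apply it to each marginal likelihood ratio, which is at most $3T$. Independence gives
$$\mathrm{Var}_{\omega_\theta}(\ell)\le(2+\log3T)\,3B\le B^2/2.$$
By Chebyshev's inequality, $\omega_\theta(2B\le\ell\le4B)\ge1/2$. On this event $\omega\ge e^{-4B}\omega_\theta$, which proves (5).

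The additive functions form a vector space of dimension $2T+1$ that contains the constants. The sets $\{S\ge s\}$ therefore have VC dimension at most $2T+1$. By the Sauer–Shelah lemma there are at most $(3^T+1)^{2T+1}\le e^{3T^2}$ of them.

Draw $\lfloor e^{5B}\rfloor$ independent points from $\omega$. They miss a given set of probability at least $e^{-4B}/2$ with probability at most $\exp(-e^B/4)$. Since $e^B\ge(3T)^6$, some realization meets every such set. Take that realization as $\mathcal D_0$. ∎

### A.5 THE HARD INSTANCE

Assume the hypotheses of Theorem 2, and set
$$h=\frac H{64},\qquad\eta_0=\frac{K^2h}T,\qquad\alpha_0=\max\{\eta_0^{1/2},\eta_0^{2/5}\kappa^{-1/5}\},$$
$$\varepsilon=\frac{\alpha_0}{10},\qquad A^2=\frac{\eta_0}{2K\alpha_0},\qquad a^2=\frac{A^2}{24\kappa},\qquad b=\max\{a,\varepsilon\}.$$
Here $a=0$ if $\kappa=\infty$. We have $h\ge15\log T$, $\alpha_0\ge\alpha/8$, $A\le1/2$ and $b\le1$. The number of queries and the number of masks are each at most $e^{h/2}$.

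**Rounds.** Choose a set $C\subseteq[T]$ of *costly rounds*, and call the others *decision rounds*. We require at least $T/3$ decision rounds, and
$$|J\cap C|\ge|J|/3\quad\text{for every }J\in\mathcal J\text{ with }|J|\ge72h.\tag{6}$$
For a uniformly random $C$, Hoeffding's inequality bounds the failure probability of each requirement by $e^{-4h}$. So a suitable $C$ exists.

**Trajectories.** Arm $K$ is deterministic, with mean $1$ on costly rounds and $\varepsilon/K$ on decision rounds. For the other arms, let $P^0$ be the following product law on trajectories.

- On a costly round, $x_t=\pm A$ with equal probabilities.
- On a decision round, $x_t=\varepsilon$ with probability $1/K$, and $x_t=0$ otherwise.

**Moving energy between rounds.** Let $(b_t,u_t)=(A,1/3)$ on costly rounds and $(b_t,u_t)=(b,a^2/(4b^2))$ on decision rounds. Let $U_t$ put mass $u_t$ on each of $\pm b_t$, and the rest on $0$. For a law $P_t$ on the support of $P^0_t$, write its mean as $b_tz$ and define
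$$\Gamma_tP_t=(1-|z|)U_t+|z|\,\delta_{b_t\operatorname{sign}z},\qquad\iota_t(P_t)=\chi^2(\Gamma_tP_t\,\|\,\Gamma_tP^0_t).$$
The map $\Gamma_t$ preserves means. On a costly round it lowers the second moment, and direct calculation gives
$$\iota_t(P_t)=2z^2,\qquad\mathbb E_{\Gamma_tP_t}x_t^2=\mathbb E_{P_t}x_t^2-\frac{A^2(1-|z|)}3.\tag{7}$$

On a decision round $z\ge0$, so $\Gamma_t$ is affine and is given by a Markov kernel. With $s=P_t(\{\varepsilon\})$, we have
$$\iota_t(P_t)\le\min\Big\{2K,\frac{8\varepsilon^2}{a^2}\Big\}\Big(s-\frac1K\Big)^2,\qquad\mathbb E_{\Gamma_tP_t}x_t^2\le\mathbb E_{P_t}x_t^2+2a^2.\tag{8}$$
The factor $2K$ follows from data processing for the two Bernoulli laws. The other factor follows from $z=\varepsilon s/b$, from $\Gamma_tP_t^0\ge U_t/2$, and from $\chi^2(\delta_b\|U_t)\le1/u_t$. For the last inequality, the second moment is at most $a^2/2+\varepsilon bs$, and $\varepsilon b\le\varepsilon^2+a^2$.

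**Decoys.** Apply Lemma 3 with $\Omega_t=\{-b_t,0,b_t\}$, $\nu^0=\bigotimes_t\Gamma_tP^0_t$ and $B=10h$. Then enlarge $\mathcal D_0$ as follows. For each mask with fewer than $72h$ elements, and each pattern that $P^0$ can produce on that mask, add one trajectory with that pattern. The resulting set $\mathcal D\subseteq[-1,1]^T$ satisfies
$$|\mathcal D|\le e^{50h}+e^{h/2}2^{72h}\le e^{52h}.$$

**Lemma 4** (Hiding). *Let $P=\bigotimes_tP_t$ be a product law on the support of $P^0$ with $\sum_t\iota_t(P_t)\le h$. For every admissible query, its score $S$ in (1) satisfies*
$$P\big(S(x)>\max_{d\in\mathcal D}S(d)\big)\le e^{-h}.$$

*Proof.* If $|J|<72h$, the event is empty by construction. Let $|J|\ge72h$, and suppose that the event has probability greater than $e^{-h}$. Let $P'$ be $P$ conditioned on the event, and put $k_t=\mathrm{KL}(P'_t\|P_t)$. Since $P$ is a product law,
$$\sum_tk_t\le\mathrm{KL}(P'\|P)<h.$$
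Set $\nu=\bigotimes_t\Gamma_tP'_t$ and abbreviate $\iota_t=\iota_t(P_t)$.

*Step 1: $\nu$ is close to $\nu^0$.* On a costly round, write the means of $P_t$ and $P'_t$ as $Az_t$ and $Az'_t$. Pinsker's inequality gives $(z'_t-z_t)^2\le2k_t$. Hence $(z'_t)^2\le4k_t+\iota_t$, and
$$\sum_{t\in C}(z'_t)^2\le5h,\qquad\mathrm{KL}(\nu_t\|\nu^0_t)\le2(z'_t)^2\le8k_t+2\iota_t.$$
On a decision round, put $\sigma=\Gamma_tP_t$. The variational inequality and data processing give
$$\begin{aligned}\mathrm{KL}(\nu_t\|\nu^0_t)&=\mathrm{KL}(\nu_t\|\sigma)+\mathbb E_{\nu_t}\log(\sigma/\nu^0_t)\\&\le2\,\mathrm{KL}(\nu_t\|\sigma)+\log(1+\iota_t)\le2k_t+\iota_t.\end{aligned}$$
Thus $\mathrm{KL}(\nu\|\nu^0)\le10h$, and Lemma 3 yields $\mathbb E_\nu S\le\max_{\mathcal D}S$.

*Step 2: $\nu$ scores at least as well as $P'$.* The two laws have the same coordinate means, so
$$2(\mathbb E_\nu S-\mathbb E_{P'}S)=\sum_{t\in J}w_t\big(\mathbb E_{P'}x_t^2-\mathbb E_\nu x_t^2\big).$$
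If $\kappa=\infty$, then $a=0$ and every term is nonnegative by (7) and (8). Otherwise put $n=|J\cap C|$. By (6), $n\ge24h$ and $|J\setminus C|\le2n$. Also
$$\sum_{t\in J\cap C}|z'_t|\le\sqrt{5hn}\le n/2.$$
By (7) and (8), the weighted sum is therefore at least
$$(\min w)\big(A^2n/6-4\kappa a^2n\big)=0.$$

The two steps give $\mathbb E_{P'}S\le\max_{\mathcal D}S$. This contradicts the definition of $P'$. ∎

### A.6 THEORETICAL LOWER BOUND

*Proof of Theorem 2.* For each arm $i<K$, independently draw a list of $N=\lceil e^{60h}\rceil$ independent trajectories from $P^0$. Define
$$\pi_i=\Big(1-\frac1{2K}\Big)\mathrm{Unif}(\text{list }i)+\frac1{2K}\mathrm{Unif}(\mathcal D).$$
Its support has at most $e^H$ points. It suffices to bound the regret averaged over the lists.

With probability at least $1/2$, all $K-1$ true trajectories are drawn from their lists. Regret is nonnegative, so we may condition on this event at the cost of a factor $2$. By symmetry, we may take each true trajectory to be the first entry of its list. The true trajectories are then independent draws from $P^0$, and are independent of the remaining entries.

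*Step 1: a modified experiment.* If arm $i<K$ has been pulled in round $t$, let $P_{i,t}$ be the posterior of $\mu_{i,t}$ under $P^0_t$ given that single reward. Otherwise let $P_{i,t}=P_t^0$. Call arm $i$ *exposed* once $\sum_t\iota_t(P_{i,t})>h$. This sum is determined by the observations and never decreases.

In the modified experiment, a query to an unexposed arm $i<K$ is answered with the first list entry removed and the remaining weights renormalized. All other queries are answered exactly.

Condition on the whole transcript so far in this experiment. If arm $i$ is unexposed, the transcript's likelihood depends on $\mu_i$ only through the rewards from arm $i$. Therefore $\mu_i$ has conditional law $\bigotimes_tP_{i,t}$.

*Step 2: the two experiments are close.* Consider a query to an unexposed arm in the modified experiment. By Lemma 4, except with conditional probability $e^{-h}$, some decoy has score at least $S(\mu_i)$. In that case the exact predictor would choose the first list entry with probability at most
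$$2K|\mathcal D|/N\le e^{-h}.$$
Conditional on not choosing that entry, its answer has the modified law.

Thus the experiments can be coupled to agree except with probability $2e^{-h}e^{h/2}\le2T^{-7}$. Since $0\le R(T)\le2T$, their expected regrets differ by at most $4T^{-6}$.

*Step 3: low regret exposes few arms.* Let $R_0$ be the expected regret in the modified experiment, and suppose that $R_0<\varepsilon T/30$.

Pulling an arm $i<K$ on a costly round costs at least $1/2$, so the expected number of such pulls is at most $2R_0$. By (7), each adds $2\tanh^2(Ar_t)\le2A^2r_t^2$ to the arm's sum. This has conditional expectation at most $3A^2$. The total expected contribution is at most
$$6A^2R_0<Kh/100.$$

Next consider a pull of an unexposed arm $i<K$ on a decision round. Let $M$ be the law of the reward, and let $s$ be the resulting posterior probability that the mean is $\varepsilon$. Convexity of $\chi^2$ gives
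$$\mathbb E(s-1/K)^2=\frac{\chi^2(\mathcal N(\varepsilon,1)\|M)}{K^2}\le\frac{e^{\varepsilon^2}-1}{K^2}\le\frac{2\varepsilon^2}{K^2}.$$
By (8), the expected increment is at most
$$\min\Big\{\frac{4\varepsilon^2}K,\ \frac{16\varepsilon^4}{a^2K^2}\Big\}\le0.08\,\frac{\eta_0}K=0.08\,\frac{Kh}T.$$
Indeed, the first expression equals $0.04\,\eta_0/K$ when $\alpha_0^2=\eta_0$. The second equals $0.0768\,\eta_0/K$ when $\alpha_0^5=\eta_0^2/\kappa$. One of these two cases always holds.

Every exposed arm has accumulated more than $h$ by the time it is exposed. So the expected number of arms ever exposed is at most $0.09K<K/8$.

*Step 4: few exposed arms force high regret.* Fix a decision round $t$. The probability that some arm has mean $\varepsilon$ is $1-(1-1/K)^{K-1}\ge1/2$. Hence
$$\mathbb E\max_i\mu_{i,t}\ge\varepsilon/K+\varepsilon/4.$$

For $i<K$, let $X_i$ be the event that arm $i$ is exposed before round $t$. Outside $X_i$, the conditional mean of $\mu_{i,t}$ given the transcript is $\varepsilon/K$. Its unconditional mean is also $\varepsilon/K$. It follows that $\mathbb E[\mu_{i,t}\mathbf 1_{X_i}]=(\varepsilon/K)\Pr(X_i)$, and so
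$$\mathbb E\mu_{I_t,t}\le\frac\varepsilon K+\sum_{i<K}\mathbb E[\mu_{i,t}\mathbf 1_{X_i}]\le\frac\varepsilon K+\frac\varepsilon8.$$
There are at least $T/3$ decision rounds, so $R_0\ge\varepsilon T/24$. This contradicts the supposition in Step 3.

We conclude that $R_0\ge\varepsilon T/30\ge\alpha T/2400$. In the original experiment, the regret averaged over the lists is at least
$$\frac12\Big(\frac{\alpha T}{2400}-4T^{-6}\Big)\ge\frac{\alpha T}{5000},$$
where we used $\alpha T\ge1$ and $T\ge4H>2000$. Some fixed choice of the lists gives at least this much regret. ∎
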